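# When Does Changing the Preconditioner Help Generalization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For overparameterized least squares, Amari et al. found the fixed preconditioners that minimize the stationary bias and the stationary variance. We determine the optimal tradeoff between the two when the preconditioner may vary in time. We restrict ourselves to *schedules*, that is, finite lists of positive definite matrices chosen before the data are seen. For every design distribution and sample size, we show that schedules can imitate any rule that uses the sample covariance to select an interpolating subspace, provided the subspace contains one fixed vector. They therefore match the optimal linear interpolant up to a relative error inversely proportional to the degrees of freedom. In the proportional limit we compute the optimal bias-variance curve and approach each of its points with boundedly many well-conditioned phases. No commutativity is assumed. This curve lies strictly below that of fixed preconditioners unless the whitened signal is isotropic, and the sharp bound on the ratio of the two risks is $4/3$. With early stopping, schedules reach the risk of optimally weighted ridge regression.

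## 1 Introduction

Many optimizers minimize a training loss $L$ by an update of the form
$$\theta_{t+1}=\theta_t-\eta P(t)\nabla L(\theta_t).\tag{1.1}$$
Gradient descent (GD) uses $P=I$, and natural gradient descent (NGD) uses the inverse population Fisher. In an overparameterized model the preconditioner decides which interpolant is found, and hence how well the model generalizes.

Amari et al. [ABG+21] quantified this effect for linear regression with a time-invariant $P$. Their main theorems give the limiting bias and variance, together with the minimizer of each: NGD for the variance, and a matrix built from the signal covariance for the bias. The two minimizers usually differ, and the analysis leaves out general time-varying $P(t)$.

Two benchmarks for the total risk have since been identified. Varma and Hassibi [VH25] found the best fixed separable convex potential, which for a Gaussian teacher is a fixed preconditioner. Oravkin and Rebeschini [OR21] found the best interpolant that is linear in the labels. To reach it, however, they initialize NGD at an explicitly regularized, data-dependent estimator. This leaves the question of what (1.1) can achieve from zero initialization when the data enter only through the gradient.

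We show that it achieves the second benchmark and improves on the first.

1. **Implicit bias.** Up to one direction, a schedule chosen in advance can imitate any way of adapting a linear interpolant to the sample covariance (Theorem 1).
2. **Finite-sample optimality.** For any design distribution and any weighting of bias against variance, some schedule is within a factor $1+O(1/\mathrm{df})$ of the optimal linear interpolant, where $\mathrm{df}$ denotes the degrees of freedom (Theorem 3). For Gaussian teacher and noise the comparison extends to all interpolating algorithms, including adaptive ones.
3. **The exact tradeoff.** In the proportional limit we compute the optimal bias-variance curve. It is attained to any accuracy by schedules whose length and conditioning do not grow with the dimension (Theorem 4).

Section 4 also determines when, and by how much, schedules beat every fixed preconditioner (Theorem 5), and treats early stopping (Proposition 6). All proofs are in Appendix A.

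## 2 Background and Related Works

**Fixed preconditioners.** The risk of minimum-norm interpolants is well understood [HMRT22, CM24], and weighted norms are studied in [ABG+21, WX20]. For Gaussian features with diagonal covariance and an isotropic Gaussian teacher, [VH25] showed that the best separable convex potential corresponds to an additive mixture of the GD and NGD preconditioners. Theorem 5(a) is the analogue of that formula for general covariances, and we include it as a baseline.

**Optimal interpolants and adaptive updates.** The estimator $W^*_\lambda$ below and its optimality among linear interpolants are due to [OR21]. Our contribution is that data-independent preconditioning reaches it. The limit points of updates that precondition the gradient nonlinearly are studied in [GAH26]. For early stopping under an isotropic prior, [AKT19] proved that gradient flow is within a factor $1.2147$ of optimally tuned ridge regression.

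**Geometric control.** Our proofs borrow three ideas.

- A closed loop of nearby projections acts as a rotation. This is known from quantum Zeno dynamics [BFG+13].
- One control can steer a continuum of systems through Lie brackets and polynomial approximation [LK06, ABS16].
- The generators of a control system can be enlarged by convex combinations and by conjugation with reversible motions [JK81].

We cannot apply these controllability theorems directly, because our controls must be positive definite and the Hessian is singular. We prove what we need from scratch.

## 3 Stationary Risk under Time-varying Preconditioners

We observe $X\in\mathbb R^{n\times d}$ and $y=X\theta^*+\varepsilon$, where $X,\theta^*,\varepsilon$ are independent. The noise has mean zero and covariance $\sigma^2I$, and $\mathbb E[\theta^*\theta^{*\top}]=\Sigma_\theta/d$. Test features have covariance $\Sigma$. Both $\Sigma$ and $\Sigma_\theta$ are positive definite, and they need not commute. This section uses a single assumption.

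- **(A1) Overparameterization:** $X$ has rank $n<d$ almost surely. Its law is otherwise arbitrary.

For a linear estimator $\hat\theta=Wy$ define
$$B(W)=\tfrac1d\operatorname{tr}\big(\Sigma(I-WX)\Sigma_\theta(I-WX)^\top\big),\qquad V(W)=\operatorname{tr}(W^\top\Sigma W),\qquad R_\lambda=B+\lambda V.$$
Given $X$, the population risk $\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2$ equals $R_{\sigma^2}(W)$. Varying $\lambda>0$ traces out the bias-variance tradeoff. We call $W$ an *interpolant* if $XW=I$.

We train by the flow
$$\dot\theta(t)=\tfrac1nP(t)X^\top(y-X\theta(t)),\qquad\theta(0)=0.$$
A *schedule* uses positive definite matrices $P_1,\dots,P_m$ for times $t_1,\dots,t_m$, and a positive definite $P_\infty$ from then on. All of these are deterministic. They may depend on the law of the data but not on the sample.

Write $H=X^\top X/n$, and let $W_P=PX^\top(XPX^\top)^{-1}$ be the stationary solution for a fixed $P$. The error $e=X^\dagger y-\theta$ obeys $\dot e=-P(t)He$. Hence the stationary solution of a schedule is
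$$W=\big(I-(I-W_{P_\infty}X)F\big)X^\dagger,\qquad F=e^{-t_mP_mH}\cdots e^{-t_1P_1H}.\tag{3.1}$$

### 3.1 The Implicit Bias: Arbitrary up to One Direction

Let $Q$ be a projection, not necessarily orthogonal, whose kernel is $\ker H$. Then $QX^\dagger y$ is the unique vector in the range of $Q$ that fits the labels. A fixed preconditioner can only select the range of $PH$. Schedules can select far more.

**Theorem 1.** *Assume (A1), and let $v$ be a deterministic vector with $Xv\neq0$ almost surely. Let $H\mapsto Q(H)$ be any Borel map such that, almost surely, $Q(H)$ is a projection with kernel $\ker H$ and $Q(H)v=v$. Then there is a sequence of schedules whose stationary solutions converge in probability to $Q(H)X^\dagger$.*

The mechanism is as follows. A long phase with $P\approx vv^\top$ performs an exact line search along $v$. Moving the search direction around a small loop rotates the error while barely lowering the loss, and the reverse loop undoes the rotation. These reversible moves depend on $H$ through the gradient. Their commutators generate motions along $\ker H$ whose dependence on $H$ can be prescribed.

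### 3.2 The Risk: Schedules are Nearly Optimal

Define
$$C_\lambda=\lambda I+\tfrac1dX\Sigma_\theta X^\top,\qquad W^{\rm r}_\lambda=\tfrac1d\Sigma_\theta X^\top C_\lambda^{-1},\qquad W^*_\lambda=W^{\rm r}_\lambda+W_{\Sigma^{-1}}(I-XW^{\rm r}_\lambda).$$
Thus $W^{\rm r}_\lambda$ is weighted ridge regression, and $W_\lambda^*$ fits its residual by NGD. The next lemma restates the optimality result of [OR21] in the form we need.

**Lemma 2.** *For every $W$,*
$$R_\lambda(W)=R_\lambda(W^{\rm r}_\lambda)+\|\Sigma^{1/2}(W-W^{\rm r}_\lambda)C_\lambda^{1/2}\|_F^2.\tag{3.2}$$
*For every interpolant $W$,*
$$R_\lambda(W)=R_\lambda(W^*_\lambda)+\|\Sigma^{1/2}(W-W^*_\lambda)C_\lambda^{1/2}\|_F^2.\tag{3.3}$$
*If $\theta^*$ and $\varepsilon$ are centered Gaussian, every estimator $\hat\theta(X,y)$ with $X\hat\theta=y$ has risk at least $R_{\sigma^2}(W^*_{\sigma^2})$.*

Let $\mathrm{df}=\operatorname{tr}(XW^{\rm r}_\lambda)$ denote the degrees of freedom of the ridge estimator.

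**Theorem 3.** *Assume (A1), and fix $\lambda>0$ and $\delta\in(0,1)$. There is a schedule whose stationary solution $W$ has the following property with probability at least $1-\delta$: if $\mathrm{df}\ge16\log(3/\delta)$, then*
$$R_\lambda(W^*_\lambda)\le R_\lambda(W)\le R_\lambda(W^*_\lambda)+\frac{10\log(3/\delta)}{\mathrm{df}}\,B(W^*_\lambda).$$

Since $B\le R_\lambda$, the relative loss vanishes whenever $\mathrm{df}\to\infty$. The theorem needs no condition on spectra, moments or the ratio $d/n>1$, and the samples may be dependent.

**Remark.** As noted in [OR21], $W^*_\lambda\to W_{\Sigma^{-1}}$ as $\lambda\to\infty$ and $W^*_\lambda\to W_{\Sigma_\theta}$ as $\lambda\to0$. The optimality statements of [ABG+21] thus concern the two ends of the tradeoff, where one phase is enough. Theorem 3 covers every point in between.

## 4 Bias-variance Tradeoff

The schedules of Section 3 may become very long as $d$ grows. A different construction avoids this in the random design model of [ABG+21]. We replace (A1) by the following assumptions.

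- **(A2) Proportional limit:** $X=Z\Sigma^{1/2}$, where the entries of $Z$ are i.i.d. from a fixed law with mean 0, variance 1 and finite 12th moment. Moreover $d/n\to\gamma\in(1,\infty)$.
- **(A3) Whitened signal:** the eigenvalues of $\Phi=\Sigma^{1/2}\Sigma_\theta\Sigma^{1/2}$ lie in a fixed compact subset of $(0,\infty)$, and their empirical law converges to that of a random variable $\varphi$.

Limits are in probability, and "w.h.p." means with probability tending to one. Under (A2), $X$ has rank $n$ w.h.p.

A sequence of schedules is *regular* if there is a constant $L$, independent of $n$, such that $m\le L$, all $t_i\le L$, and each $\Sigma^{1/2}P_i\Sigma^{1/2}$ (including $i=\infty$) has spectrum in $[1/L,L]$. For a fixed preconditioner, this corresponds to the spectral condition of [ABG+21].

### 4.1 The Optimal Tradeoff

For $\lambda>0$, let $q>\lambda$ be the unique solution of
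$$\frac\lambda q+\gamma\,\mathbb E\frac{\varphi}{\varphi+\gamma q}=1.\tag{4.1}$$
Set $\beta=q-\lambda$ and $\nu=\lambda/(\gamma-1)$. These turn out to be the limiting ridge risk and the limiting noise term of NGD. Define
$$R^*(\lambda)=\beta+\nu-\frac{\beta\nu}{\beta+\gamma\nu},\qquad V^*(\lambda)=\frac{dR^*}{d\lambda},\qquad B^*(\lambda)=R^*(\lambda)-\lambda V^*(\lambda).$$

**Theorem 4.** *Assume (A2–3) and fix $\lambda>0$.*

*(a) We have $B(W^*_\lambda)\to B^*(\lambda)$ and $V(W_\lambda^*)\to V^*(\lambda)$. In particular, the minimum of $R_\lambda$ over all interpolants tends to $R^*(\lambda)$.*

*(b) For every $\epsilon>0$ there is a regular sequence of schedules, ending with NGD, whose stationary solutions satisfy*
$$|B(W)-B^*(\lambda)|+|V(W)-V^*(\lambda)|\le\epsilon\quad\text{w.h.p.}$$

So $R^*(\sigma^2)$ is exactly the infimum of the limiting risk over time-varying preconditioners. Allowing $P(t)$ to depend on $X$ does not lower it.

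### 4.2 Scheduling versus Mixing Preconditioners

Amari et al. proposed balancing bias and variance with a fixed matrix between GD and NGD. To compare the two approaches, put $p=1-1/\gamma$ and
$$\psi(t)=\big((\gamma-1)t-\lambda\big)\,\mathbb E\frac1{\varphi+\gamma t},\qquad t\ge0.$$
This function increases strictly from a negative value to $p$. Let $\tau$ solve $\psi(\tau)=p^2$, and set $R^{\rm fix}(\lambda)=\tau-\lambda$.

**Theorem 5.** *Assume (A2–3) and fix $\lambda>0$.*

*(a) Every regular sequence of fixed preconditioners satisfies $R_\lambda(W_P)\ge R^{\rm fix}(\lambda)-o_{\mathbb P}(1)$. The limit $R^{\rm fix}(\lambda)$ is attained by $P=\Sigma_\theta+(\lambda/p)\Sigma^{-1}$.*

*(b) We have*
$$R^*(\lambda)\le R^{\rm fix}(\lambda)\le\tfrac43R^*(\lambda).$$
*The first inequality is strict if and only if $\varphi$ is not constant. The constant $4/3$ cannot be lowered.*

A constant $\varphi$ corresponds to $\Sigma_\theta\propto\Sigma^{-1}$, where NGD minimizes both terms at once. Scheduling therefore helps whenever there is a tradeoff to make. In the Gaussian-teacher setting of [VH25] with nonconstant $\varphi$, it also strictly improves on every separable convex potential.

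### 4.3 Early Stopping

Stopping a schedule at time $t_1+\dots+t_m$ gives the estimator $W^{\rm stop}=(I-F)X^\dagger$.

**Proposition 6.** *Assume (A2–3) and fix $\lambda,\epsilon>0$. The minimum of $R_\lambda$ over all linear estimators tends to $\beta$. The schedules in Theorem 4(b) can be chosen so that also $R_\lambda(W^{\rm stop})\le\beta+\epsilon$ w.h.p.*

Thus, in the proportional limit, scheduling replaces the factor $1.2147$ of [AKT19] by $1+\epsilon$. A single trajectory passes near the best linear estimator and ends near the best linear interpolant.

## 5 Discussion and Conclusion

We determined the best bias-variance tradeoff available to time-varying preconditioners in overparameterized least squares, and showed that the preconditioner need not see the data to approach it. The achievability results carry over to the discrete update (1.1) with a small step size, because $(I-\eta PH)^{\lfloor t/\eta\rfloor}\to e^{-tPH}$ uniformly over bounded $P$ and $H$.

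These are existence results. The number of phases in Theorem 4 is independent of the dimension, but we give no useful bound in terms of $\epsilon$, and the schedule uses the population covariances. We do not know whether the correction term in Theorem 3 can be removed. For methods such as Adam, whose preconditioner depends on the labels, we obtain only a lower bound, and only for Gaussian teacher and noise. Finding short schedules that recover most of the gain is a natural next problem.

## Appendix A. Proofs and Derivations

Matrix norms without a subscript are operator norms.

### A.1 Loops of Line Searches

For $U\in\mathbb R^{d\times k}$ with $\Gamma=U^\top HU\succ0$, let $\Pi_U=I-U\Gamma^{-1}U^\top H$. Expanding the exponential gives
$$e^{-tUU^\top H}=\Pi_U+U\Gamma^{-1}e^{-t\Gamma}U^\top H\longrightarrow\Pi_U\qquad(t\to\infty).\tag{A.1}$$

**Lemma 7.** *Let $D,E\in\mathbb R^{d\times k}$. Let $A_0=0,A_1,\dots,A_{3N}=0$ traverse the triangle $0\to D\to E\to0$, with $N$ equal steps per side. As $h\to0$,*
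$$L_h:=\Pi_{U+hA_{3N}}\cdots\Pi_{U+hA_0}=\Pi_U-h^2\,\Pi_UY_NH\Pi_U+O(h^3),$$
*where*
$$Y_N=\tfrac12\big(D\Gamma^{-1}E^\top-E\Gamma^{-1}D^\top\big)+O(1/N).$$
*The constants depend only on bounds for the norms of $H,U,\Gamma^{-1},D,E$, and, in the first display, on $N$.*

**Proof.** Put $U_j=U+hA_j$, $e_0=\Pi_Ue$ and $e_j=\Pi_{U_j}e_{j-1}$, where $\|e\|=1$. Since $U_{j-1}^\top He_{j-1}=0$,
$$e_j-e_{j-1}=-h\,U_j(U_j^\top HU_j)^{-1}(A_j-A_{j-1})^\top He_{j-1}.$$
In particular $e_j=e_0+O(h)$. Apply $\Pi_U$, use $\Pi_UU_j=h\Pi_UA_j$, and sum over $j$. Since $\Pi_U$ fixes $e_0$ and $e_{3N}$, the expansion holds with
$$Y_N=\sum_jA_j\Gamma^{-1}(A_j-A_{j-1})^\top.$$
A side from $A$ to $A'$ contributes $\frac12(A+A')\Gamma^{-1}(A'-A)^\top+O(1/N)$. Adding the three sides finishes the proof. ∎

We also use the product formula
$$(I+hY+o(h))^{\lfloor t/h\rfloor}\to e^{tY}\qquad(h\downarrow0),\tag{A.2}$$
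which holds in any Banach algebra, with an error controlled by norms alone. Applied to $e^{hY}e^{hY'}$, it produces $e^{t(Y+Y')}$. Applied to $e^{\sqrt hY}e^{\sqrt hY'}e^{-\sqrt hY}e^{-\sqrt hY'}$, it produces $e^{t(YY'-Y'Y)}$.

### A.2 Proof of Theorem 1

Write
$$\Pi=\Pi_v,\qquad\tilde H=H\Pi=\Pi^\top H\Pi,\qquad G=\tilde H/(v^\top Hv).$$
The matrix $\tilde H$ is positive semidefinite, with kernel $\ker H\oplus\mathbb Rv$.

It suffices to approximate $I-Q$ in probability by products $F$ as in (3.1). Indeed, $I-W_{P_\infty}X$ fixes $\ker H$, which is the range of $I-Q$. If $n=1$, then $I-Q=\Pi$ and (A.1) applies. So let $n\ge2$.

**Step 1. Reduction to a compact set.** Put $u_1=v$ and $r=d(d+1)/2$. We choose deterministic vectors $u_2,\dots,u_d,w_1,\dots,w_r$ with the following properties.

- The $u_i$ form a basis, and the $w_sw_s^\top$ span the symmetric matrices.
- Almost surely, $U=[u_1,\dots,u_n]$ satisfies $U^\top HU\succ0$.
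- Almost surely, for $2\le i\le d$,
$$\rho_i(H):=(u_2^\top Gw_1)(w_1^\top\tilde Hw_2)\cdots(w_{r-1}^\top\tilde Hw_r)(w_r^\top\tilde Hu_i)\ne0.$$

For each fixed $H$ of rank $n$ with $Hv\ne0$, independent Gaussian vectors have these properties almost surely. By Fubini's theorem a deterministic choice exists. By Lusin's theorem there is a compact set $K$ of rank-$n$ matrices, of probability as close to one as we wish, on which these properties and the hypotheses on $Q$ hold and $Q$ is continuous.

We work in the Banach algebra of continuous matrix functions on $K$. Let $\mathcal S$ be the closure of the set of products $F$. It is a closed semigroup. It contains $e^{-tPH}$ for all $P\succeq0$, and by (A.1) it contains $\Pi_{U'}$ whenever $U'^\top HU'\succ0$ on $K$. We must show that $I-Q\in\mathcal S$.

**Step 2. Rotations.** Let
$$\mathcal T=\{T:\ Tv=v,\ \Pi T\in\mathcal S\}.$$
If $Tv=v$, then $\Pi T\Pi=\Pi T$. Hence $\mathcal T$ is a closed semigroup containing $I$.

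Let $\mathfrak L$ be the set of continuous skew-symmetric functions $A$ with $e^{tAG}\in\mathcal T$ for all real $t$. By (A.2), $\mathfrak L$ is a closed linear space and is closed under the bracket $[A,A']=AGA'-A'GA$.

Write $b\wedge c=bc^\top-cb^\top$. Apply Lemma 7 at $v$ with constant vectors $D=b$ and $E=c$. For small $h$ we have $L_h\in\mathcal S$ and $L_h=\Pi L_h\Pi$. Therefore
$$L_h+(I-\Pi)(I-h^2Y_N\tilde H)=I-h^2Y_N\tilde H+O(h^3)$$
belongs to $\mathcal T$. Use (A.2) and let $N\to\infty$ to get $e^{-t(b\wedge c)G/2}\in\mathcal T$ for $t\ge0$. Exchanging $b$ and $c$ gives the other sign. Thus $\mathfrak L$ contains all constant skew-symmetric matrices.

**Step 3. Gram–Schmidt by brackets.** Put $a=u_2$ and $\langle b,c\rangle=b^\top Gc$. Let $\mathcal M$ be the set of continuous vector functions $b$ with $a\wedge b\in\mathfrak L$. This closed linear space contains the constants. It also contains $fa$ for every continuous scalar function $f$, so it is closed under orthogonalization against $a$.

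Let $b,c\in\mathcal M$ be orthogonal to $a$, with $\langle b,b\rangle>0$ on $K$. Put
$$c^\perp=c-\frac{\langle b,c\rangle}{\langle b,b\rangle}b,\qquad\Delta=\langle a,a\rangle\langle b,b\rangle.$$
The identity $[A,x\wedge x']=(AGx)\wedge x'+x\wedge(AGx')$ gives
$$[a\wedge b,a\wedge c]=-\langle a,a\rangle\,b\wedge c,\qquad[a\wedge b,[a\wedge b,a\wedge c]]=-\Delta\,a\wedge c^\perp.$$
Hence $\Delta c^\perp\in\mathcal M$, and by iteration $\Delta^jc^\perp\in\mathcal M$ for all $j\ge1$. The range of $\Delta$ is a compact subset of $(0,\infty)$. On it, the constant $1$ is a uniform limit of polynomials without constant term. So $c^\perp\in\mathcal M$.

The form $G$ is positive definite on $\operatorname{span}(u_2,\dots,u_n)$, so we can carry out Gram–Schmidt inside $\mathcal M$. For $j>n$, let $c_j\in\mathcal M$ be the result of orthogonalizing $u_j$ against $u_2,\dots,u_n$. These $n-1$ vectors together with $\ker G$ span $\mathbb R^d$, so $Gc_j=0$.

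It follows that $k_j=\Pi c_j$ lies in $\ker H$. Since $k_j-u_j\in\operatorname{span}(u_1,\dots,u_n)$, the $k_j$ form a continuous basis of $\ker H$. Also, $(a\wedge c_j)G=-c_ja^\top G$ has square zero. Therefore
$$\Pi e^{-t(a\wedge c_j)G}=\Pi+t\,k_ja^\top G\in\mathcal S\qquad(t\in\mathbb R).\tag{A.3}$$

**Step 4. All motions along the kernel.** Call a continuous matrix function $M$ a *shear* if $HM=0$ and $M$ vanishes on $\ker\tilde H$. Let $\mathcal N$ be the set of shears with $\Pi+tM\in\mathcal S$ for all real $t$. Shears satisfy $(\Pi+M)(\Pi+M')=\Pi+M+M'$, so $\mathcal N$ is a closed linear space. We show that it contains every shear.

Fix $M\in\mathcal N$ and a constant vector $w$. Put
$$F_h=e^{-hww^\top H},\qquad M_l=M(-ww^\top H)^l\Pi/l!.$$
Each $M_l$ is a shear, and $M_0=M$. Suppose $M_0,\dots,M_{l-1}\in\mathcal N$. Since $F_h$ fixes $\ker H$ pointwise, the following element of $\mathcal S$ simplifies:
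$$\Big(\Pi-\frac t{h^l}M\Big)F_h\Big(\Pi+\frac t{h^l}\sum_{i<l}h^iM_i\Big)=\Pi F_h\Pi-\frac t{h^l}\Big(MF_h\Pi-\sum_{i<l}h^iM_i\Big).$$
As $h\downarrow0$ it tends to $\Pi-tM_l$. By induction, all $M_l$ lie in $\mathcal N$. For $l\ge1$, $M_l$ is a nonzero constant times $(w^\top Hw)^{l-1}(Mw)w^\top\tilde H$. Hence
$$f(w^\top Hw)\,(Mw)\,w^\top\tilde H\in\mathcal N\quad\text{for every polynomial }f.$$

Start from $M=k_ja^\top G$, which is in $\mathcal N$ by (A.3). Apply this rule with $w=w_1,\dots,w_r$, and then with $w=u_i$ and $f=1$. We obtain
$$\rho_i(H)\prod_{s=1}^rf_s(w_s^\top Hw_s)\;k_ju_i^\top\tilde H\in\mathcal N.$$
The functions $w_s^\top Hw_s$ separate the points of $K$, and $\rho_i$ does not vanish. By Stone–Weierstrass, $g\,k_ju_i^\top\tilde H\in\mathcal N$ for every continuous $g$, every $j>n$ and every $i\ge2$.

Any shear $M$ equals $(M\tilde H^\dagger)\tilde H$, and $\tilde H^\dagger$ is continuous because the rank is constant. Expand $M\tilde H^\dagger$ in the matrices $k_ju_i^\top$. The terms with $i=1$ drop out, as $v^\top\tilde H=0$. So $M\in\mathcal N$.

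**Step 5. Conclusion.** The matrix $Q_0=I-\Pi_U$ is a projection with kernel $\ker H$ that fixes $v$. Hence $Q_0-Q$ is a shear. Since $\Pi_U\Pi=\Pi_U$ and $\Pi_U$ fixes $\ker H$,
$$I-Q=\Pi_U(\Pi+Q_0-Q)\in\mathcal S.\qquad∎$$

### A.3 Proofs of Lemma 2 and Theorem 3

We drop the subscript $\lambda$ from $C,W^{\rm r},W^*$.

**Proof of Lemma 2.** Completing the square in
$$R_\lambda(W)=\operatorname{tr}\Sigma\big(\Sigma_\theta/d-2WX\Sigma_\theta/d+WCW^\top\big)$$
gives (3.2). If $XW=I$, the columns of $W-W^*$ lie in $\ker X$, while those of $\Sigma(W^*-W^{\rm r})$ lie in the range of $X^\top$. Pythagoras gives (3.3).

In the Gaussian case with $\lambda=\sigma^2$, the posterior mean is $W^{\rm r}y$. Any estimator therefore has risk $R_\lambda(W^{\rm r})+\mathbb E\|\hat\theta-W^{\rm r}y\|_\Sigma^2$. The $\Sigma$-nearest solution of $X\theta=y$ to $W^{\rm r}y$ is $W^*y$. ∎

**Proof of Theorem 3.** For $v$ with $Xv\ne0$, put
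$$W_v=W^*+\frac{(I-W^*X)v\;v^\top X^\top C^{-1}}{v^\top X^\top C^{-1}Xv}.$$
Then $XW_v=I$ and $W_vXv=v$. The projection $W_vX$ is unchanged when $X$ is multiplied on the left by an orthogonal matrix, so it is a function of $H$. Theorem 1 thus applies to $W_v$ whenever $Xv\neq0$ almost surely. By (3.3),
$$R_\lambda(W_v)-R_\lambda(W^*)=\frac{\|(I-W^*X)v\|_\Sigma^2}{v^\top X^\top C^{-1}Xv}.\tag{A.4}$$

Fix $X$ and draw $v\sim N(0,\Sigma_\theta/d)$. Both numerator and denominator have the form $\sum a_ig_i^2$, with $a_i\ge0$ and independent standard Gaussian $g_i$. For the numerator, $\sum a_i=B(W^*)>0$. For the denominator, $\sum a_i=\mathrm{df}$ and all $a_i\le1$.

By [LM00, Lemma 1], such a sum exceeds its mean by more than $2\|a\|_2\sqrt x+2\|a\|_\infty x$ with probability at most $e^{-x}$. It falls below its mean by more than $2\|a\|_2\sqrt x$ with probability at most $e^{-x}$.

Take $x=\log(3/\delta)>1$, and suppose $\mathrm{df}\ge16x$. Outside an event of probability $2\delta/3$, the numerator is less than $5xB(W^*)$ and the denominator is at least $\mathrm{df}/2$. Then (A.4) is strictly less than $10xB(W^*)/\mathrm{df}$.

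By Fubini, there is a deterministic $v$ with $Xv\neq0$ almost surely for which this implication fails with probability at most $2\delta/3$ over $X$. Theorem 1 gives schedules whose risks converge in probability to $R_\lambda(W_v)$. Because the inequality is strict, one of them has failure probability at most $\delta$. The lower bound is (3.3). ∎

### A.4 Proof of Theorem 4(a)

From now on we use the coordinates $\Sigma^{1/2}\theta$. In them, $\Sigma=I$, $X=Z$ and $\Sigma_\theta=\Phi$, and a preconditioner $P$ becomes $\Sigma^{1/2}P\Sigma^{1/2}$. Let $\Pi_\perp=I-X^\dagger X$. We use three standard facts.

- **(F1)** [BS10] Let $Z'$ be an $n\times k$ matrix with entries as in (A2), where $k/n\to c\neq1$. The extreme ones among the $\min(n,k)$ largest eigenvalues of $Z'^\top Z'/n$ tend to $(1\pm\sqrt c)^2$. Also $\operatorname{tr}(ZZ^\top)^{-1}\to1/(\gamma-1)$, and the spectral law of $\Phi^{1/2}H\Phi^{1/2}$ has a deterministic limit with mean $\mathbb E\varphi$.
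- **(F2)** [RM11, Theorem 1] Let $D$ be deterministic and symmetric, with spectrum in a fixed compact subset of $(0,\infty)$. Let $\kappa>0$ solve $1/\kappa=1+\frac1n\operatorname{tr}(\kappa I+D)^{-1}$. For deterministic $\Theta$ of bounded norm, $\frac1n\operatorname{tr}\Theta[(H+D)^{-1}-(\kappa I+D)^{-1}]\to0$.
- **(F3)** [BS10, Lemma B.26] A row $z$ of $Z$ satisfies $\mathbb E|z^\top Az-\operatorname{tr}A|^4=O(\|A\|_F^4)$ for deterministic $A$.

Since $R_\lambda$ depends only on second moments, we may compute it for Gaussian $\theta^*$ and $\varepsilon$ with $\sigma^2=\lambda$. The posterior covariance is $(\lambda/n)T_2$, where
$$T_2=(H+D_2)^{-1},\qquad D_2=(\lambda d/n)\Phi^{-1}.$$
The decomposition $W^*y-\theta^*=X^\dagger\varepsilon+\Pi_\perp(W^{\rm r}y-\theta^*)$ is orthogonal. Writing $\operatorname{tr}_n=\frac1n\operatorname{tr}$, we get
$$R_\lambda(W^{\rm r})=\lambda\operatorname{tr}_nT_2,\qquad R_\lambda(W^*)=\lambda\operatorname{tr}(ZZ^\top)^{-1}+\lambda\operatorname{tr}_n(\Pi_\perp T_2).\tag{A.5}$$

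Fix $\eta>0$ and put $D_1=\eta I$ and $T_1=(H+D_1)^{-1}$. Let $\kappa_j$ be the limit of the constant in (F2) for $D_j$, and let $\bar T_j=(\kappa_jI+D_j)^{-1}$. Comparison with (4.1) gives $\kappa_2=\lambda/q$. Hence $R_\lambda(W^{\rm r})\to\lambda(1/\kappa_2-1)=\beta$.

The identity $T_2=\bar T_2+\bar T_2(\kappa_2I-H)T_2$ gives
$$\operatorname{tr}_n(T_1T_2)=\operatorname{tr}_n(T_1\bar T_2)+\kappa_2\operatorname{tr}_n(T_2T_1\bar T_2)-\frac1{n^2}\sum_iz_i^\top T_2T_1\bar T_2z_i.$$
Let $T_{j,i}$ be $T_j$ with row $i$ removed, and let $\kappa_{j,i}=(1+z_i^\top T_{j,i}z_i/n)^{-1}$. By Sherman–Morrison,
$$z_i^\top T_2=\kappa_{2,i}z_i^\top T_{2,i},\qquad T_1=T_{1,i}-\kappa_{1,i}T_{1,i}z_iz_i^\top T_{1,i}/n.$$
By (F3) and a union bound, the resulting normalized quadratic forms can be replaced by normalized traces, uniformly in $i$. Restoring row $i$ changes these traces by $O(1/n)$. Thus $\kappa_{j,i}\to\kappa_j$ uniformly, and the last sum, with its factor $n^{-2}$, equals
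$$\kappa_2\operatorname{tr}_n(T_2T_1\bar T_2)-\kappa_1\kappa_2\operatorname{tr}_n(T_1T_2)\operatorname{tr}_n(T_1\bar T_2)+o_{\mathbb P}(1).$$

By (F2), $\operatorname{tr}_n(T_1\bar T_2)\to\zeta:=(1-\kappa_2)/(\kappa_2(\kappa_1+\eta))$. The equation for $\kappa_1$ reads $\kappa_1/(\kappa_1+\eta)=(1-\kappa_1)/\gamma$. Hence $\kappa_1\kappa_2\zeta=(1-\kappa_1)(1-\kappa_2)/\gamma<1$, and
$$\operatorname{tr}_n(T_1T_2)\to\frac{\zeta}{1-\kappa_1\kappa_2\zeta}.$$
By (F1), $\|\eta T_1-\Pi_\perp\|=O(\eta)$ w.h.p. As $\eta\to0$, we have $\kappa_1\to0$ and $\eta/(\kappa_1+\eta)\to p$. Therefore
$$\lambda\operatorname{tr}_n(\Pi_\perp T_2)\to\frac{\lambda(\gamma-1)(1-\kappa_2)}{\kappa_2(\gamma-1+\kappa_2)}=\frac{\beta q}{q+\nu}.$$
Since $q+\nu=\beta+\gamma\nu$, (A.5) gives $R_\lambda(W^*_\lambda)\to R^*(\lambda)$.

Finally, $\lambda\mapsto R_\lambda(W^*_\lambda)$ is a minimum of affine functions, with supergradient $V(W_\lambda^*)$. Its limit $R^*$ is smooth by the implicit function theorem. Bounding the supergradient between difference quotients gives $V(W^*_\lambda)\to V^*(\lambda)$, and the limit of the bias follows. ∎

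### A.5 Proofs of Theorem 4(b) and Proposition 6

We construct a schedule that follows the ridge path. At first it may use auxiliary randomness $\omega$, consisting of an infinite sequence of independent Haar matrices in $SO(d)$, independent of $Z$.

All matrices below are sequences indexed by $n$. Call $Y$ *bounded* if $\|Y\|\le L$ w.h.p. for some constant $L$. Call it *oblivious* if it depends only on $\omega$ and is surely bounded by a constant. Define the seminorm
$$\|Y\|_*=\inf\{\eta>0:\ d^{-1/2}\|Y\|_F\le\eta\text{ w.h.p.}\}.$$
Multiplication on either side by a matrix bounded by $L$ increases this seminorm by a factor of at most $L$. In each approximation below, the parameters are fixed before $n\to\infty$.

Let $\mathcal S$ now be the set of bounded matrices that can be approximated arbitrarily well in $\|\cdot\|_*$ by products $F$ from regular schedules with oblivious preconditioners. It is closed under limits that are bounded. It is also closed under products. To see this, write
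$$\hat F_1\hat F_2-F_1F_2=(\hat F_1-F_1)F_2+\hat F_1(\hat F_2-F_2),$$
and choose $\hat F_1$ before $\hat F_2$.

**Step 1. A cone of generators.** Let $\mathcal C$ be the set of bounded $Y$ with $e^{-tYH}\in\mathcal S$ for all $t\ge0$. By (A.2), it is a convex cone. The bound
$$\|e^A-e^{A'}\|_F\le e^{\max(\|A\|,\|A'\|)}\|A-A'\|_F\tag{A.6}$$
shows that $\mathcal C$ is closed under $\|\cdot\|_*$-limits with a common norm bound. It contains every oblivious $P\succeq0$, as the limit of $P+\eta I$.

**Step 2. Every oblivious skew-symmetric $A$ lies in $\mathcal C$.** Fix $0<\eta\le1/36$, and let $U$ consist of the first $k=\lceil\eta n\rceil$ coordinate vectors. By (F1), $\Gamma=U^\top HU$ satisfies $\|\Gamma^{-1}-I\|\le6\sqrt\eta$ w.h.p. The matrix $I-\Pi_U$ has rank $k$ and is bounded uniformly in $\eta$. Hence $\|I-\Pi_U\|_*=O(\sqrt\eta)$.

Split the columns of $I_d$ into $\lceil(\gamma+1)/\eta\rceil$ blocks $D_i\in\mathbb R^{d\times k}$, padding with zero columns. Then $\sum_iD_iD_i^\top=I$. Apply Lemma 7 to each pair $(D_i,E_i)$, where $E_i=-AD_i$. For small $h$, the resulting loops lie in $\mathcal S$ by (A.1). Their generators sum to $A_\eta+O(1/N)$, where
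$$A_\eta=\tfrac12(\Lambda A+A\Lambda),\qquad\Lambda=\sum_iD_i\Gamma^{-1}D_i^\top,\qquad\|\Lambda-I\|\le6\sqrt\eta.$$
Multiply the loops and raise the product to the power $\lfloor t/h^2\rfloor$. Let $h\to0$ and then $N\to\infty$. The constants in Lemma 7 and (A.2) do not depend on the dimension, so
$$\Pi_U\exp(-t\,\Pi_UA_\eta H\Pi_U)\in\mathcal S.$$
By (A.6), this matrix is within $O(\sqrt\eta)$ of $e^{-tAH}$ in $\|\cdot\|_*$. Letting $\eta\to0$ proves the claim.

Consequently $T=e^{AH}$ and $T^{-1}$ both lie in $\mathcal S$. Since $T^\top H=HT^{-1}$, we have $e^{-tTYT^\top H}=Te^{-tYH}T^{-1}$. Therefore
$$Y\in\mathcal C\ \Longrightarrow\ TYT^\top\in\mathcal C.\tag{A.7}$$

**Step 3. Averaging over rotations.** Put $S=\Phi^{1/2}H\Phi^{1/2}$ and $\mu=\operatorname{tr}S/d$. Let $\mathcal C'$ be the cone of bounded symmetric matrices $M$ that depend only on $Z$ and satisfy $\Phi^{1/2}M\Phi^{1/2}\in\mathcal C$. It contains $I$.

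Let $J$ be block diagonal with $\lfloor d/2\rfloor$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, padded by a zero if $d$ is odd. Let $\Omega=OJO^\top$, with $O$ Haar on $SO(d)$. For $d\ge5$, invariance under signed permutations of determinant one shows that the entries of $\Omega$ above the diagonal are centered and uncorrelated, with common variance $1/d+O(1/d^2)$. Thus, for symmetric $M$,
$$\mathbb E[\Omega M\Omega^\top]=\tfrac1d(\operatorname{tr}M)I+O(\|M\|/d).\tag{A.8}$$

Define
$$\mathcal E_h(M)=\mathbb E_\Omega\big[e^{h\Omega S}M(e^{h\Omega S})^\top\big].$$
We claim that $\mathcal E_h$ preserves $\mathcal C'$. Let $M\in\mathcal C'$, and let $\bar M$ be the average of $e^{h\Omega_iS}M(e^{h\Omega_iS})^\top$ over $r$ independent copies $\Omega_i$. Applying (A.7) with $A=h\Phi^{1/2}\Omega_i\Phi^{1/2}$ gives $\Phi^{1/2}\bar M\Phi^{1/2}\in\mathcal C$.

Condition on $Z$, on the event where $S$ and $M$ are bounded. The quantity $d^{-1/2}\|\bar M-\mathcal E_h(M)\|_F$ has mean $O(r^{-1/2})$ and is $O(d^{-1/2})$-Lipschitz in $(O_1,\dots,O_r)$ for the Frobenius metric. An $\ell$-Lipschitz function on $SO(d)^r$ exceeds its mean by $x$ with probability at most $e^{-(d-2)x^2/(24\ell^2)}$ [Mec19, Theorem 5.17]. Hence $\|\bar M-\mathcal E_h(M)\|_*=O(r^{-1/2})$. Letting $r\to\infty$ proves the claim.

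Expanding to second order in $h$ and using (A.8) gives
$$\mathcal E_h=\mathrm{id}+h^2\mathcal L+O(h^3+1/d),\qquad\mathcal LM=\tfrac1d\operatorname{tr}(SMS)\,I-\tfrac\mu2(SM+MS),$$
as linear maps on symmetric matrices with the operator norm. Iterate $\lfloor t/h^2\rfloor$ times and let $h\to0$. This shows that
$$M_t:=e^{t\mathcal L}I\in\mathcal C'\qquad(t\ge0).$$

**Step 4. Resolvents.** The matrix $M_t$ is a function of $S$ and solves
$$\dot M_t=g(t)I-\mu SM_t,\qquad g(t)=\tfrac1d\operatorname{tr}(S^2M_t).$$
In an eigenbasis of $S$ this linear system has nonnegative off-diagonal coefficients, so $M_t\succeq0$. It also conserves $\operatorname{tr}(SM_t)/d=\mu$. Hence $0\le g(t)\le\|S\|^2$ and $\|M_t\|\le1+t\|S\|^2$.

For $\alpha>0$, the integral $\hat M=\int_0^\infty e^{-\alpha t}M_t\,dt$ is therefore an operator-norm limit of finite positive combinations of the $M_t$, uniformly in the dimension. So $\hat M\in\mathcal C'$.

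Taking Laplace transforms in the differential equation gives $\hat M=c\,(\alpha I+\mu S)^{-1}$ for a scalar $c$. The conservation law determines $c$ through
$$c\cdot\tfrac1d\operatorname{tr}\big(S(\alpha I+\mu S)^{-1}\big)=\mu/\alpha.$$
By (F1), $c$ tends to a positive constant and $\mu\to\mathbb E\varphi$. Since $\alpha$ is arbitrary,
$$Y_s:=\Phi^{1/2}(I+sS)^{-1}\Phi^{1/2}\in\mathcal C\qquad(s\ge0).$$

**Step 5. Following the ridge path.** The matrices $F_s=(I+s\Phi H)^{-1}$ satisfy
$$F_0=I,\qquad\frac{d}{ds}F_s=-Y_sHF_s.$$
The coefficients are bounded and Lipschitz in $s$. Hence $F_s$ is within $O(1/N)$, in operator norm, of the time-ordered product of the factors $\exp(-\frac sNY_{js/N}H)$, $0\le j<N$. Thus $F_s\in\mathcal S$. Since $n/(\lambda d)\to1/(\lambda\gamma)$, also
$$F^{\rm r}:=F_{n/(\lambda d)}=I-W^{\rm r}X\in\mathcal S.$$

Given $\eta>0$, choose a regular schedule with $d^{-1/2}\|F-F^{\rm r}\|_F\le\eta$ w.h.p. For each $n$, fix a value of $\omega$ whose conditional failure probability is at most the average. The schedule is now deterministic. End it with NGD, which is $P_\infty=I$ in the present coordinates. By (3.1),
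$$W^{\rm stop}-W^{\rm r}=(F^{\rm r}-F)X^\dagger,\qquad W-W^*=\Pi_\perp(F^{\rm r}-F)X^\dagger.$$
By (F1), $\|X^\dagger\|=O(d^{-1/2})$ and $\|X\|=O(d^{1/2})$ w.h.p. So both differences have Frobenius norm $O(\eta)$, and $\sqrt B$ and $\sqrt V$ are $O(1)$-Lipschitz in that norm. Taking $\eta$ small and using Section A.4 and (3.2) proves both statements. ∎

### A.6 Proof of Theorem 5

**Part (a).** In whitened coordinates the feature covariance commutes with every $P$. Let $\xi_i$ be the eigenvalues of $P$, and let $\varphi_i'$ be the diagonal entries of $\Phi$ in an eigenbasis of $P$. By compactness, it suffices to consider subsequences on which their joint empirical law converges to that of some pair $(\xi,\varphi')$.

Let $m_0>0$ be such that $b=(1+m_0\xi)^{-1}$ has mean $p$. Theorems 1 and 3 of [ABG+21] then give
$$B(W_P)\to\frac{\mathbb E[\varphi'b^2]}{1-\gamma\mathbb E(1-b)^2},\qquad V(W_P)\to\frac1{1-\gamma\mathbb E(1-b)^2}-1.$$
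The denominator equals $\gamma-1-\gamma\mathbb Eb^2>0$. So $t=\lambda+\lim R_\lambda(W_P)$ is the unique solution of
$$(\gamma-1)t-\lambda=\mathbb E[(\varphi'+\gamma t)b^2].\tag{A.9}$$
By Cauchy–Schwarz, the right side is at least $p^2/\mathbb E(\varphi'+\gamma t)^{-1}$. Jensen's inequality, applied to each diagonal entry, gives $\mathbb E(\varphi'+\gamma t)^{-1}\le\mathbb E(\varphi+\gamma t)^{-1}$. Hence $\psi(t)\ge p^2$, that is, $t\ge\tau$.

For the stated preconditioner, $\xi=\varphi+\lambda/p$ and $\varphi'=\varphi$. The choice $1/m_0=\gamma\tau-\lambda/p$ gives $b=1/(m_0(\varphi+\gamma\tau))$, whose mean is $\psi(\tau)/p=p$. With this $b$, the value $t=\tau$ solves (A.9).

**Part (b).** Put $u=(\varphi+\gamma q)^{-1}$. By (4.1) and the definition of $\psi$,
$$\mathbb Eu=\frac{(\gamma-1)(q+\nu)}{\gamma^2q^2},\qquad\psi(t)=(\gamma-1)(t-\nu)\,\mathbb E\frac u{1+\gamma(t-q)u}.$$
Let
$$t^*=\lambda+R^*(\lambda)=q+\frac{\gamma\nu^2}{q+\nu}.$$
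Since $t^*>q$, the integrand in $\psi(t^*)$ is strictly concave in $u$. Direct substitution gives
$$t^*-\nu=\frac{q^2+(\gamma-1)\nu^2}{q+\nu},\qquad\frac1{\mathbb Eu}+\gamma(t^*-q)=\frac{\gamma^2}{\gamma-1}(t^*-\nu).$$
Jensen's inequality now yields $\psi(t^*)\le p^2$, with equality exactly when $\varphi$ is constant. This proves the first inequality and its equality case.

Next, $u\le1/(\gamma q)$ implies
$$\psi(q+\nu)\ge\frac{(\gamma-1)q\,\mathbb Eu}{1+\nu/q}=p^2.$$
So $R^{\rm fix}\le\beta+\nu$. On the other hand,
$$R^*\ge\beta+\nu-\frac{\beta\nu}{\beta+\nu}\ge\tfrac34(\beta+\nu).$$

For sharpness, take $\gamma\in(1,2)$. Let $\varphi=L$ with probability $(2-\gamma)/\gamma$, and $\varphi=1/L$ otherwise. As $L\to\infty$, the monotone equations defining $q$ and $\tau$ give $q\to\nu$ and $\tau\to2\nu$. Therefore
$$R^{\rm fix}\to(3-\gamma)\nu,\qquad R^*\to\tfrac12(4-\gamma)\nu.$$
The ratio of these limits tends to $4/3$ as $\gamma\downarrow1$. ∎
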